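# A Sharp Design-Smoothness Threshold for All-Subset Jackknife Model Averaging in Varying-Coefficient Models with Response Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how small the oracle risk can be if jackknife averaging over all $2^p$ spline submodels of a varying-coefficient model is to remain asymptotically optimal. The knots are equally spaced, and their number is at most a fixed power of $n$ below one. The density-weighted conditional second moments of the covariates are $t$-Hölder in the index variable, and $p$ lies between a large power of $\log n$ and a small power of $n$. Under moment and eigenvalue conditions, and with a selection probability estimated at the parametric rate, the threshold is $\exp\sqrt{\log n\log p/t}$, with a sharp constant in the exponent. Above it, the jackknife weights are asymptotically optimal. Below it, with at least $p$ basis functions, there are bounded, well-conditioned designs on which every estimator loses a factor $p^{1/3}$ against the oracle in the worst case.

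**Keywords**

Model Averaging, Asymptotic Optimality, Lower Bound, Varying-Coefficient Model, Response Missing at Random

## 1. Introduction

Least squares model averaging is usually justified by asymptotic optimality: the estimated weights perform, to first order, as well as the best weights. Hansen (2007) [1] and Wan *et al.* (2010) [2] proved this for the Mallows criterion, and Hansen and Racine (2012) [3] and Zhang *et al.* (2013) [4] for the jackknife. Xia (2021) [5] treated spline fits of varying-coefficient models, and Wei and Wang (2021) [6] treated linear models with missing responses. Li and Wang (2024) [7] combined these settings and allowed all $2^p$ subsets of the covariates as candidates.

Let $\xi_n$ be the smallest unnormalized risk of an average. Condition (C3) of [7] asks that $\xi_n$ dominate the rank $p$ of the covariate matrix. This is natural in a linear model, where all fits lie in a $p$-dimensional space, but fits with $L$ spline functions lie in a space of dimension $pL$. Condition (C4) of [7] is much stronger. With all subsets and a nonvanishing signal, it forces $p=O(\log n)$ and $\xi_n/\sqrt n\to\infty$, which excludes the usual risk of order $n^{1/5}$. We ask how far (C4) can be relaxed, and whether (C3) alone could suffice.

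General results do not settle this. Zhang (2021) [8] requires $M_n^2=o(\xi_n)$ for $M_n$ candidates. Extending Tsybakov (2003) [9] and Bellec (2018) [10], Peng (2026) [11] showed that Mallows weights attain the minimax excess loss for affine estimators under sub-Gaussian errors. For all subsets, his bound gives optimality when the best loss dominates $\min(2^p,\sqrt{np})$. For orthogonal linear designs, Peng (2025) [12] proved a lower bound of order $\log p$ on the minimax risk ratio, with no restriction on $\xi_n$. Cui and Yang (2026) [13] gave conditions for attaining an all-subset oracle in such designs. Xu and Zhang (2024) [14] showed that loss optimality can fail when a true model of fixed dimension is a candidate.

We show that the answer depends on the smoothness $t$ of the *design* as a function of the index variable. Under the conditions of Section 4, which include equally spaced knots and $(\log n)^{1/a}\le p\le n^a$ for a small $a$, the critical value of $\log\xi_n$ is $\sqrt{\log n\log p/t}$. Firstly, above this value the method of [7] is optimal under fourth moments, whatever the number of candidates. Secondly, below it no estimator is optimal uniformly over these conditions. Finally, when $p=n^{o(1)}$ in this range, the threshold is smaller than every power of $n$ but larger than every power of $p$. Hence no polynomial strengthening of (C3) is sufficient.

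Several ideas in the proofs have earlier sources. Lemma 2 bounds the Kolmogorov width of an analytic image of a compact set, a type of question studied by Cohen and DeVore (2016) [15]. Its multiscale expansion is in the spirit of Bony (1981) [16], and it approximates inverses of band matrices by polynomials, as in Demko *et al.* (1984) [17]. Placing a hypercube in a convex hull is the standard route to aggregation lower bounds [9]. Here the hypercube has to be built from subset fits on a smooth design.

Sections 2 and 3 describe the estimator and its weights. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Model Framework and Model Averaging Estimator

Let $(X_i,U_i,Y_i,\delta_i)$, $1\le i\le n$, be independent and identically distributed, with a law that may depend on $n$. Here $X_i\in\mathbb R^p$, $U_i\in[0,1]$, and

$$\mu_i=E(Y_i\mid X_i,U_i)=\sum_{j=1}^pX_{ij}\beta_j(U_i).\tag{1}$$

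The response is observed when $\delta_i=1$, and $P(\delta_i=1\mid Y_i,X_i,U_i)=\pi(X_i,U_i)$. Put $Z_{\pi,i}=\delta_iY_i/\pi(X_i,U_i)$. Then

$$Z_\pi=\mu+e,\qquad E(e\mid X,U)=0,\qquad \operatorname{Var}(e\mid X,U)=\Omega,\tag{2}$$

with $\Omega$ diagonal. Replacing $\pi$ by an estimator $\hat\pi$ gives $Z_{\hat\pi}$.

Throughout, we use splines of fixed degree $r\ge0$ on $K$ equal intervals. With $N_r$ the cardinal B-spline on $[0,r+1]$, the basis vector $B(u)$ has the $L=K+r$ components

$$B_l(u)=\sqrt K\,N_r(Ku-l),\qquad -r\le l\le K-1.$$

A candidate $\mathcal M_m$, $1\le m\le M_n$, is a subset of $\{1,\dots,p\}$. Let $P_m$ be the orthogonal projection on the span of the vectors $(X_{ij}B_l(U_i))_{i\le n}$ with $j\in\mathcal M_m$. For $\omega$ in the unit simplex $\mathcal H_n\subset\mathbb R^{M_n}$, the model average estimator is

$$\hat\mu_{\hat\pi}(\omega)=P(\omega)Z_{\hat\pi},\qquad P(\omega)=\sum_m\omega_mP_m.\tag{3}$$

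## 3. Weight Selection

We use the criterion of [7]. Let $Q_m$ be diagonal with entries $P_{m,ii}/(1-P_{m,ii})$. The leave-one-out smoother is

$$\tilde P_m=P_m-Q_m(I-P_m)=(I+Q_m)(P_m-\operatorname{diag}P_m).\tag{4}$$

With $\tilde P(\omega)=\sum_m\omega_m\tilde P_m$, the weight vector $\hat\omega$ is any minimizer over $\mathcal H_n$ of

$$CV(\omega)=\|Z_{\hat\pi}-\tilde P(\omega)Z_{\hat\pi}\|^2.\tag{5}$$

## 4. Asymptotic Optimality and Its Limit

Write $\mathcal L_{\hat\pi}(\omega)=\|P(\omega)Z_{\hat\pi}-\mu\|^2$, and define $\mathcal L_\pi$ likewise. The risk is

$$R(\omega)=E\{\mathcal L_\pi(\omega)\mid X,U\}=\|\{I-P(\omega)\}\mu\|^2+\operatorname{tr}\{P(\omega)^2\Omega\},\tag{6}$$

and $\xi_n=\inf_\omega R(\omega)$. Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. For $t>0$, the $t$-Hölder norm of $f$ is the sum of the suprema of $|f|,\dots,|f^{(k)}|$ and the Hölder constant of $f^{(k)}$ of order $t-k$, where $k=\lceil t\rceil-1$.

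The conditions are as follows.

**(A1)** $\|Z_{\hat\pi}-Z_\pi\|=O_p(1)$.

**(A2)** $|\mu_i|\le C$, $E\mu_i^2\ge c$, $E(e_i^2\mid X_i,U_i)\ge c$ and $E(e_i^4\mid X_i,U_i)\le C$.

**(A3)** $U_i$ has a density $f_U$. For some nonrandom invertible matrix $\Lambda$, the vector $V_i=\Lambda X_i$ satisfies $\|V_i\|^2\le Cp$, and the eigenvalues of $\Gamma(u)=f_U(u)E(V_iV_i^T\mid U_i=u)$ lie in $[c,C]$ for all $u\in[0,1]$.

**(A4)** Every entry of $\Gamma$ has $t$-Hölder norm at most $C$.

**(A5)** $(\log n)^{1/a}\le p\le n^a$, with $a$ as in the theorems below.

**Remark 1** Condition (A1) holds for a correctly specified parametric selection probability under (C1) of [7], by the Taylor expansion in the proof of Lemma 3 there. Condition (A3) permits arbitrarily strong collinearity that does not change with $u$. Condition (A4) describes how the dependence among the covariates changes with $u$.

Define

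$$\tau_n=\sqrt{\log n\,\log p\,/\,t}.\tag{7}$$

**Theorem 1** Fix $t>0$, $r\ge0$ and $\epsilon\in(0,1)$. For every sufficiently small $a>0$ the following holds. Suppose that (A1)–(A5) are satisfied, $L\le n^{1-\epsilon}$, and $\max(\xi_n,L)\ge e^{(1+\epsilon)\tau_n}$ with probability tending to one. Then, for any candidate set, including that of all $2^p$ subsets,

$$\frac{\mathcal L_{\hat\pi}(\hat\omega)}{\inf_{\omega\in\mathcal H_n}\mathcal L_{\hat\pi}(\omega)}\xrightarrow{p}1.\tag{8}$$

**Theorem 2** Fix $t>0$, $r\ge0$ and $\epsilon\in(0,1)$. For every sufficiently small $a>0$ the following holds. Suppose that (A5) is satisfied, $p\le L\le e^{(1-\epsilon)\tau_n}$, and all subsets are candidates. Let the $Y_i-\mu_i$ be standard normal and independent of the design, and let $\pi\equiv1/2$ be estimated by the response rate. Then for each large $n$ there are a law of $(X_i,U_i)$ and a finite family of coefficient vectors $\beta_\theta(\cdot)$ with these properties.

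(i) Conditions (A1)–(A4) hold uniformly in $\theta$. The index is uniform, the covariates are bounded, and the eigenvalues of $E(X_iX_i^T\mid U_i)$ lie in $[c,C]$. The coefficient functions and their first $r+1$ derivatives are bounded. With probability tending to one, $\xi_n\ge cL/p$.

(ii) Every estimator $\check\mu$, even one that uses the missing responses, satisfies

$$\max_\theta P_\theta\Big[\|\check\mu-\mu\|^2\ge p^{1/3}\max\Big\{\xi_n,\ \inf_{\omega\in\mathcal H_n}\mathcal L_{\hat\pi}(\omega)\Big\}\Big]\to1.\tag{9}$$

**Remark 2** Under (A5), $\log p\le\sqrt{ta}\,\tau_n$. For $\epsilon<1/2$ and small $a$, the largest $L$ in Theorem 2 therefore gives $\xi_n\ge e^{(1-2\epsilon)\tau_n}$. Thus the threshold is sharp in terms of $\xi_n$ as well as $L$. If $\log p=o(\log n)$, this example has $p^k/\xi_n\to0$ in probability for every fixed $k$.

**Remark 3** The proof of Theorem 1 uses no smoothness of $\beta$, and it uses $p$ only as an upper bound for the number of covariates.

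**Corollary 1** Let $L=\lceil n^\lambda\rceil$ and $p=\lceil n^\kappa\rceil$, with $0<\lambda<1$ and $\kappa>0$.

(i) For every $\lambda$, conditions (A1)–(A4) imply (8) if $\kappa$ is small enough.

(ii) Given $\epsilon\in(0,1)$, let $\lambda$ be small enough. Then (A1)–(A4) imply (8) if $\kappa\le(1-\epsilon)t\lambda^2$, while the examples of Theorem 2 exist if $(1+\epsilon)t\lambda^2\le\kappa\le\lambda$.

Both parts follow from $\tau_n\sim\sqrt{\kappa/t}\,\log n$. For (ii), apply the theorems with $\epsilon/4$. As $\lambda\to0$, the admissible exponent of $p$ is therefore quadratic in the exponent of $L$.

## 5. Theorem Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $W$ have rows $W_i^T$, where $W_i=V_i\otimes B(U_i)$, and put

$$G=\int_0^1\Gamma(u)\otimes B(u)B(u)^T\,du,\qquad \hat G=W^TW/n.$$

On each knot interval, the nonzero $B_l$ are rescaled copies of the same $r+1$ linearly independent polynomials. Hence $\int BB^T$, and by (A3) also $G$, has eigenvalues in $[c,C]$. Moreover $\|W_i\|^2\le CpL$.

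The covariates in $\mathcal M_m$ span $\{v^TV:v\in E_m\}$ for a subspace $E_m\subset\mathbb R^p$. Let $O_m$ be the orthogonal projection on $E_m\otimes\mathbb R^L$. For positive definite $S$ put

$$F_m(S)=(O_mSO_m)^+,\qquad \Psi_{m,m'}(S)=F_m(S)\,S\,F_{m'}(S),$$

where $+$ is the Moore–Penrose inverse. We allow $m$ and $m'$ to be the full model, denoted by $*$. When $\hat G$ is invertible,

$$P_m=n^{-1}WF_m(\hat G)W^T,\qquad P_mP_{m'}=n^{-1}W\Psi_{m,m'}(\hat G)W^T.\tag{10}$$

Finally, let $\zeta_n=(pL\log n/n)^{1/2}$ and $s(\omega)=\sum_m\omega_m\|(I-P_m)\mu\|$.

Three lemmas lead to Theorem 1.

**Lemma 1** If (A2) and (A3) hold and $\zeta_n\to0$, then $\|\hat G-G\|=O_p(\zeta_n)$. On an event determined by the design, with probability tending to one, $\hat G$ has eigenvalues in $[c,C]$ and, for all $\omega$,

$$\max_{m,i}P_{m,ii}\le CpL/n,\qquad \xi_n\ge cL/p,\qquad s(\omega)\le C\{nR(\omega)\}^{1/4}.\tag{11}$$

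**Proof of Lemma 1.** We use the matrix Bernstein inequality [18]. If independent centered symmetric $k\times k$ matrices satisfy $\|S_i\|\le b$ and $\|\sum ES_i^2\|\le v$, then

$$P\Big(\big\|\sum S_i\big\|\ge x\Big)\le2k\exp\{-x^2/(2v+2bx/3)\}.$$

Taking $S_i=W_iW_i^T-G$, $b=CpL$ and $v=CnpL$ proves the claims about $\hat G$. The leverage bound follows from $P_{m,ii}\le W_i^T\hat G^{-1}W_i/n$.

By (A2) we may also assume $\|\mu\|^2\ge cn$. If the empty model has weight at least $1/2$, then $R(\omega)\ge\|\mu\|^2/4$. Otherwise $\operatorname{tr}P(\omega)\ge L/2$. Since $P(\omega)$ has rank at most $pL$, this gives $\operatorname{tr}P(\omega)^2\ge L/(4p)$. The second bound follows. For the third,

$$s(\omega)^2\le\sum_m\omega_m\|(I-P_m)\mu\|^2=\mu^T\{I-P(\omega)\}\mu\le\|\mu\|R(\omega)^{1/2}.\qquad\square$$

**Lemma 2** Suppose that (A3) and (A4) hold and $p\ge\log^2n$. For large $n$ and each integer $1\le J\le\log n$, there is a nonrandom linear space $\mathcal V$ of $pL\times pL$ matrices with

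$$\dim\mathcal V\le d:=p^{2J+2/t}(\log n)^{6J}$$

such that every $\Psi_{m,m'}(G)$ is within $p^{-tJ(J-1)}+n^{-1}$ of $\mathcal V$ in operator norm.

**Proof of Lemma 2.** By Jackson's theorem [19], a function of bounded $t$-Hölder norm is uniformly within $Ck^{-t}$ of a polynomial of degree at most $k$. Apply this to the entries of $\Gamma$ with the decreasing degrees

$$k_i=\lceil p^{2(J-i)+2/t}\rceil,\qquad 1\le i\le J.$$

This gives symmetric polynomial matrices $\Gamma_i$. The matrices $G_i=\int\Gamma_i\otimes BB^T$ satisfy

$$\|G-G_i\|\le Cpk_i^{-t}\le Cp^{-1-2t(J-i)}.$$

In particular, all convex combinations of $G,G_1,\dots,G_J$ have eigenvalues in $[c,C]$.

For $s\in[0,1]^J$ define $S_0=G$, $H_i=S_{i-1}-G_i$ and $S_i=G_i+s_iH_i$. Since $S_{i-1}$ is a convex combination of $G,G_1,\dots,G_{i-1}$, we have $\|H_i\|\le Cp^{-1-2t(J-i)}$. Write $\Psi=\Psi_{m,m'}$. Applying the fundamental theorem of calculus successively in $s_1,\dots,s_J$ gives

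$$\Psi(G)=\sum_{i=1}^J\int D^{i-1}\Psi(G_i)[H_1,\dots,H_{i-1}]\,ds+\int D^J\Psi(S_J)[H_1,\dots,H_J]\,ds.\tag{12}$$

Now $DF_m(S)[H]=-F_m(S)HF_m(S)$. Thus $D^j\Psi(S)[H_1,\dots,H_j]$ is a signed sum of at most $(j+2)!/2$ products. Each product contains every one of $H_1,\dots,H_j$ once, together with at most $j+3$ factors among $S,F_m(S),F_{m'}(S)$. The last term of (12) therefore has norm at most

$$C(CJ/p)^Jp^{-tJ(J-1)}\le p^{-tJ(J-1)}.$$

In the other terms use the series

$$F_m(G_i)=C^{-1}\sum_{k\ge0}(O_m-O_mG_iO_m/C)^kO_m,$$

truncated after $O(\log n)$ terms so that its error is at most $n^{-2}$, and do the same for $F_{m'}$. The same count of products shows that this changes the sum in (12) by at most $Cn^{-2}\le n^{-1}$. It remains to find one space containing all the truncated terms.

For a scalar function $f$ put $T(f)=\int fBB^T$, a matrix of bandwidth $r$. Let $\mathcal F$ be the set of entries of $\Gamma,\Gamma_1,\dots,\Gamma_J$, so that $|\mathcal F|\le(J+1)p^2$. The $L\times L$ blocks of $O_m$ are multiples of the identity. Hence each block of the $i$th truncated term is a linear combination of products of at most $\ell=O(\log^2n)$ matrices $T(f)$. In such a product, $i-1$ factors have $f\in\mathcal F$, and in the others $f$ is a polynomial of degree at most $k_i$.

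For $0\le l\le K-r-1$ and $|h|\le r$,

$$T(f)_{l,l+h}=\int f\{(l+x)/K\}N_r(x)N_r(x-h)\,dx.$$

If $f$ is a polynomial, this is a polynomial in $l$ of no larger degree. Put $b=(r+1)(\ell+1)$. Each product above has bandwidth at most $b$. On the rows $b\le l\le K-b$, expanding the product shows that each diagonal is a linear combination of the sequences

$$l\mapsto l^k\prod_{j=1}^{i-1}T(f_j)_{l+h_j,\,l+h_j'},\qquad 0\le k\le\ell k_i,\quad f_j\in\mathcal F,\quad |h_j|,|h_j'|\le b.\tag{13}$$

Let $\mathcal V$ consist of all matrices whose blocks have bandwidth at most $b$ and have, on these rows, every diagonal in the span of (13) over $1\le i\le J$. This space does not depend on $m,m'$. There are at most $3b$ other rows, and $k_ip^{2(i-1)}\le2p^{2J-2+2/t}$. Therefore

$$\dim\mathcal V\le p^2(2b+1)\Big[3b+\sum_{i=1}^J(\ell k_i+1)\{(J+1)p^2(2b+1)^2\}^{i-1}\Big]\le p^{2J+2/t}(C\log^5n)^J\le d.\qquad\square$$

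**Lemma 3** Assume the conditions of Theorem 1, and put $\eta_n=p^{-3}n^{-1/4}+\zeta_n$. Uniformly in $\omega$,

$$p^2=o_p(\xi_n),\qquad \eta_npL=o_p(\xi_n),\qquad \eta_n\sqrt{pL}\,s(\omega)=o_p\{R(\omega)\}.\tag{14}$$

Let $\bar P$ be $P_*$ or $P(\omega)$, and let $\Xi$ be $ee^T-\Omega$ or $ee^T-\operatorname{diag}(e_i^2)$. Then, again uniformly in $\omega$,

$$e^T\bar P\{I-P(\omega)\}\mu=o_p\{R(\omega)\},\qquad \operatorname{tr}\{\bar PP(\omega)\Xi\}=o_p(\xi_n).\tag{15}$$

**Proof of Lemma 3.** Take $a\le\epsilon/10$, so that $p^4\zeta_n\to0$, and work on the event of Lemma 1. Let $J$ be the least positive integer with $p^{tJ(J-1)}\ge p^3n^{1/4}$. Then

$$(J-2)^2\le 3/t+\log n/(4t\log p).$$

Thus $J\le\log n$ and $2J\log p\le\tau_n+C_t\log p$, where $C_t$ depends only on $t$. By (A5), for small $a$,

$$\log(p^4d)\le(1+3a)\tau_n+C_t\log p\le(1+\epsilon)\tau_n.$$

With (11) and the hypothesis on $\max(\xi_n,L)$, this gives $\xi_n\ge cp^3d$ with probability tending to one. In particular $p^2d=o_p(\xi_n)$.

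Next, $pL\le Cp^2\xi_n$ and $p^2\eta_n\to0$, which proves the second part of (14). For the third, (11) gives

$$\frac{\eta_n\sqrt{pL}\,s(\omega)}{R(\omega)}\le Cp\eta_n(n/\xi_n)^{1/4}\le Cp^{-2}+Cp\zeta_n(np/L)^{1/4}\le Cp^{-2}+Cp^2\zeta_n^{1/2}\to0.$$

By Lemmas 1 and 2 and the bound on $D\Psi$, all the matrices $\Psi_{m,m'}(\hat G)$ are simultaneously within $O_p(\eta_n)$ of $\mathcal V$.

For the linear form in (15), write $P_*\mu=W\gamma$ and $\gamma_m=(I-O_m)\gamma$. Since $P_m\mu=W\gamma'$ for some $\gamma'$ in the range of $O_m$,

$$\sqrt n\|\gamma_m\|\le\sqrt n\|\gamma-\gamma'\|\le C\|(I-P_m)\mu\|.$$

By (10),

$$P_{m'}(I-P_m)\mu=W\{\Psi_{m',*}(\hat G)-\Psi_{m',m}(\hat G)\}\hat G\gamma_m.$$

Let $\mathcal U$ be the span of the vectors $WA\hat G(H\otimes I_L)\gamma$ with $A\in\mathcal V$ and $H\in\mathbb R^{p\times p}$. It is determined by the design, lies in the range of $P_*$, and has dimension at most $p^2d$. The vector $\bar P\{I-P(\omega)\}\mu$ lies in the range of $P_*$, has norm at most $R(\omega)^{1/2}$, and is within $O_p(\eta_n)s(\omega)$ of $\mathcal U$.

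The projections of $e$ on $\mathcal U$ and on the range of $P_*$ have norms $O_p(p\sqrt d)$ and $O_p(\sqrt{pL})$. Hence

$$|e^T\bar P\{I-P(\omega)\}\mu|\le O_p(1)\big\{p\sqrt{dR(\omega)}+\eta_n\sqrt{pL}\,s(\omega)\big\}=o_p\{R(\omega)\}.$$

For the quadratic form put $S=n^{-1}W^T\Xi W$. By (10) it equals $\operatorname{tr}\{(A+A')S\}$, where $A\in\mathcal V$, $\|A\|_F=O_p(\sqrt{pL})$ and $\|A'\|=O_p(\eta_n)$, uniformly in $\omega$. Independence and (A2) give

$$E[\{\operatorname{tr}(A_0S)\}^2\mid X,U]\le C\|n^{-1}WA_0W^T\|_F^2\le C\|A_0\|_F^2$$

for each fixed $A_0$. Expanding $A$ in a Frobenius-orthonormal basis of $\mathcal V$ and using the Cauchy–Schwarz inequality yields $\operatorname{tr}(AS)=O_p(\sqrt{dpL})$ uniformly. Also, $S$ is a difference of two positive semidefinite matrices with traces $O_p(pL)$, so $\operatorname{tr}(A'S)=O_p(\eta_npL)$. Both terms are $o_p(\xi_n)$. $\square$

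**Proof of Theorem 1.** All estimates are uniform in $\omega$. By (15),

$$\mathcal L_\pi(\omega)-R(\omega)=\operatorname{tr}\{P(\omega)^2(ee^T-\Omega)\}-2e^TP(\omega)\{I-P(\omega)\}\mu=o_p\{R(\omega)\}.$$

Put $\Delta=Z_{\hat\pi}-Z_\pi$. By (11), $\sqrt n\max_m\|Q_m\|\le C\eta_n\sqrt{pL}$, while $\|e\|$ and $\|Z_{\hat\pi}\|$ are $O_p(\sqrt n)$. So $P(\omega)Z_{\hat\pi}$ and $\tilde P(\omega)Z_{\hat\pi}$ are both within $O_p(1+\eta_n\sqrt{pL})=o_p(\xi_n^{1/2})$ of $P(\omega)Z_\pi$. It follows that

$$\mathcal L_{\hat\pi}(\omega)=R(\omega)\{1+o_p(1)\},\qquad \|\mu-\tilde P(\omega)Z_{\hat\pi}\|^2=R(\omega)\{1+o_p(1)\}.\tag{16}$$

Now expand

$$CV(\omega)=\|e+\Delta\|^2+\|\mu-\tilde P(\omega)Z_{\hat\pi}\|^2+2(e+\Delta)^T\{\mu-\tilde P(\omega)Z_{\hat\pi}\}.$$

By (A1) and (16), $\Delta^T\{\mu-\tilde P(\omega)Z_{\hat\pi}\}=O_p\{R(\omega)^{1/2}\}$. The inner product with $e$ splits into three terms, for which (4) gives

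$$\begin{aligned}
e^T\{I-\tilde P(\omega)\}\mu&=e^T(I-P_*)\mu+e^TP_*\{I-P(\omega)\}\mu+O_p(\eta_n\sqrt{pL})\,s(\omega),\\
e^T\tilde P(\omega)e&=\operatorname{tr}[P(\omega)\{ee^T-\operatorname{diag}(e_i^2)\}]+O_p(\eta_npL),\\
e^T\tilde P(\omega)\Delta&=O_p(\sqrt{pL})=O_p(p\,\xi_n^{1/2}).
\end{aligned}$$

Since $\|(I-P_*)\mu\|^2\le\xi_n$, we have $e^T(I-P_*)\mu=O_p(\xi_n^{1/2})$. Lemma 3 now shows that all three terms are $o_p\{R(\omega)\}$. Hence

$$CV(\omega)-\|e+\Delta\|^2=R(\omega)\{1+o_p(1)\}.$$

Thus $R(\hat\omega)/\xi_n\to1$ in probability, and (16) gives (8). $\square$

Theorem 2 needs two further lemmas. The first constructs a well-conditioned linear model whose subset residuals have average length nearly $n^{-1/4}$ but cancel to order $n^{-1/2}$.

**Lemma 4** Fix $\epsilon\in(0,1)$. For large $n$ there exist:

- an integer $N=O(\log n)$ and an invertible $2N\times2N$ matrix $\mathbf A$, such that $\mathbf A$ and $\mathbf A^{-1}$ have bounded absolute row and column sums;
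- a vector $h\in\mathbb R^{2N}$ with $c\le\|h\|\le\|h\|_1\le C$;
- sets $I_1,\dots,I_{2N}$ of columns of $\mathbf A$, and probability weights $w_1,\dots,w_{2N}$;

with the following property. If $z_k$ is the residual of $h$ after projection on the span of $I_k$, then $\rho_k:=\|z_k\|>0$ and

$$\Big\|\sum_kw_kz_k\Big\|\le n^{-1/2},\qquad \sum_kw_k\rho_k^2\le Cn^{-1/2},\qquad \bar\rho:=\sum_kw_k\rho_k\ge n^{-(1+\epsilon)/4}.\tag{17}$$

**Proof of Lemma 4.** Fix $0<\kappa\le1/10$ with $\log(1/\kappa)<(1+\epsilon)\log\{1/(3\kappa)\}$. Let $N$ be the least integer with $(3\kappa)^{2N}\le n^{-1/2}$. Denote the standard basis of $\mathbb R^{2N}$ by $f_1,g_1,\dots,f_N,g_N$, put $g_{N+1}=0$, and define

$$x_i=f_i+g_{i+1},\qquad y_i=4\kappa g_i-x_i,\qquad h=\sum_{i=1}^N(2\kappa^{i+1}f_i+\kappa^ig_i).$$

Since $g_i=(x_i+y_i)/(4\kappa)$ and $f_i=x_i-g_{i+1}$, the $x_i,y_i$ form a basis, and both change-of-basis matrices are banded with bounded entries. Let the columns of $\mathbf A$ be the dual basis.

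If the columns dual to a set $\mathcal T\subset\{x_i,y_i:i\le N\}$ are omitted, the residual is the projection of $h$ on the span of $\mathcal T$. We use the following $2N$ sets.

- For $\mathcal T=\{y_i\}$, the residual is a positive multiple of $y_i$ of order $\kappa^{i+1}$. Indeed, $h^Ty_i$ equals $\kappa^{i+1}$ for $i<N$ and $2\kappa^{N+1}$ for $i=N$.
- For $\mathcal T=\{x_N\}$, the residual is $2\kappa^{N+1}x_N$.
- For $\mathcal T=\{x_i,x_{i+1},y_{i+1}\}$ with $i<N$, the span has the orthogonal basis $f_i,g_{i+1},x_{i+1}$. The residual is $\kappa^{i+1}v_i$, where $v_i=2x_i-g_{i+1}+c_i\kappa x_{i+1}$ and $c_i\in\{3/2,2\}$.

Put

$$d_i=v_i+2y_i+c_i\kappa y_{i+1}=8\kappa g_i-(1-4c_i\kappa^2)g_{i+1}\quad(i<N),\qquad d_N=2x_N+2y_N=8\kappa g_N.$$

Let $b_N=1$ and $b_i=8\kappa b_{i+1}/(1-4c_i\kappa^2)\le9\kappa b_{i+1}$. Then the sum telescopes:

$$\kappa^{N+1}\sum_ib_id_i=8\kappa^{N+2}b_1g_1,$$

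and this vector has norm at most $(3\kappa)^{2N}$.

The left side is a positive combination of the $2N$ residuals. The term with index $i$ contributes at most $Cb_i\kappa^{N-i}$ to the sum of the coefficients, and the residual $2\kappa^{N+1}x_N$ has coefficient one. So the coefficients sum to a number in $[1,C]$. Normalizing them gives the $w_k$, the first bound in (17), and $\bar\rho\ge c\kappa^{N+1}\ge n^{-(1+\epsilon)/4}$. The middle bound follows from $\rho_k^2=h^Tz_k$. $\square$

We next construct the design, under the assumptions of Theorem 2. Its purpose is to turn the residuals $z_k$ into many orthogonal oscillating functions. Put

$$q=\lfloor p/\log^2n\rfloor,\qquad J=\Big\lceil\frac{\log K}{2\log q}\Big\rceil,\qquad \alpha=q^{-2},\qquad \chi_\nu(u)=e^{2\pi\mathrm i\nu u},$$

where $\pi$ in the last formula is the number. The vector $V$ has three kinds of coordinates.

- There are two blocks $V^+,V^-\in\mathbb R^{2N}$. For $z\in\mathbb R^{2N}$ and a sign $\sigma$, write $z^\sigma=z^TV^\sigma$.
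- There are layers $0,1,\dots,2J+1$ of nodes. Layer $0$ has nodes $k=1,\dots,2N$, and each other layer has $q$ nodes, labeled $0,\dots,q-1$. A node $y$ carries two coordinates $V_{y,1},V_{y,2}$. For a complex function $g$, write $[g]_y=\operatorname{Re}g(U)V_{y,1}+\operatorname{Im}g(U)V_{y,2}$.
- Unused coordinates bring the total from $8N+2q(2J+1)$ up to $p$.

The matrix $\Gamma(u)=E(VV^T\mid U=u)$ has unit diagonal. Its only nonzero off-diagonal entries are specified by

$$E(V_{k,1}V^\sigma\mid U)=\sigma\alpha z_k/\rho_k,\qquad E([g]_y[g']_{y'}\mid U)=\operatorname{Re}(\psi_{y,y'}\,g\,\overline{g'})(U).\tag{18}$$

Here $k$ is in layer $0$, $y$ is in layer $j-1$, $y'$ is in layer $j$, and

$$\psi_{y,y'}=\begin{cases}\alpha,&j\text{ odd},\\ \alpha q^{-2it}\chi_{(y+qy')q^{2i-2}},&j=2i.\end{cases}$$

The frequency in the second line is less than $q^{2i}$, so (A4) holds. The absolute row sums of $\Gamma-I$ are $O(1/q)$.

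Take $U$ uniform, and let $V$ be $\Gamma(U)^{1/2}$ times a vector of independent random signs, independent of $U$. The binomial series for the square root shows that each coordinate of $V$ is bounded by $2$. Obtain $X$ from $V$ by replacing $V^\sigma$ with $\mathbf A^TV^\sigma$. This design satisfies (A3) and the covariate bounds in Theorem 2(i).

Let $x=(\nu,y)$ range over the integers $0\le\nu<\lfloor K/\sqrt q\rfloor$ and the nodes $y$ of the last layer. There are $D\asymp L\sqrt q$ such indices. The variables $\phi_x=[\chi_\nu]_y$ are bounded and orthonormal.

The base-$q$ expansion $\nu=\sum_{j=1}^{2J}y_jq^{j-1}$ selects one node $y_j$ in each of the layers $1,\dots,2J$. Given $k$, put $y_0=k$ and $y_{2J+1}=y$. The *long model* $(k,\sigma,x)$ contains the covariates $I_k$ of block $\sigma$, all covariates of block $-\sigma$, and the nodes $y_0,\dots,y_{2J+1}$. The *short model* $(k,\sigma,x)$ omits the last node.

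Let $\mu_0=h^++h^-$. Write $\|\cdot\|_2$ for the population $L^2$ norm and $\Pi_m$ for the population projection on the spline space of model $m$. Put

$$\alpha_*=\alpha^{2J+2}q^{-tJ(J+1)}.$$

**Lemma 5** For the long model $m=(k,\sigma,x)$,

$$\Pi_m\mu_0=\mu_0-z_k^\sigma+\alpha(\operatorname{Re}g_0)(U)\,z_k^{-\sigma}+\sigma\rho_kH_{k,x},\tag{19}$$

where $g_0$ does not depend on $(k,\sigma)$, $\|g_0\|_2\le1$, and $H_{k,x}$ does not depend on $\sigma$. The same holds for the short model with $g_0^\circ$ and $H_{k,x}^\circ$ in their place. Moreover,

$$\|H^\circ_{k,x}-H_{k,x}-\alpha_*\phi_x\|_2\le C\alpha_*Jq^{-1/2}.\tag{20}$$

**Proof of Lemma 5.** First project on the part of the model that lies in the two blocks. The residual of $\mu_0$ is $z_k^\sigma$. By (18), the residual of $[g]_k$, for a complex spline $g$, is

$$[g]_k+\sigma\alpha(\operatorname{Re}g)(U)\,z_k^{-\sigma}/\rho_k.$$

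Its inner product with $z_k^\sigma$ is $\sigma\rho_k\alpha\int\operatorname{Re}g$. The other nodes are orthogonal to both blocks.

Let $T_j$ act on complex splines by multiplication by $\psi_{y_{j-1},y_j}$, followed by $L^2[0,1]$ projection on the complex splines. Then $\|T_j\|\le\alpha_j:=|\psi_{y_{j-1},y_j}|\le\alpha$. The fitted coefficient at node $y_j$ is $\sigma\rho_kg_j$, where the normal equations are

$$g_0-\alpha^2\operatorname{Re}g_0+T_1^*g_1=\alpha,\qquad g_j+T_jg_{j-1}+T_{j+1}^*g_{j+1}=0\quad(j\ge1).\tag{21}$$

The last term is absent at the final node. This system does not involve $(k,\sigma)$, and its operator is within $3\alpha$ of the identity. This proves (19) with $H_{k,x}=\sum_j[g_j]_{y_j}$, and likewise for the short model.

In the long model, elimination from the last node gives $g_j=-S_jT_jg_{j-1}$, where $S_{2J+1}=I$ and $S_j=(I-T_{j+1}^*S_{j+1}T_{j+1})^{-1}$. By induction $\|S_j-I\|\le2\alpha^2$, and the first equation gives $\|g_0-\alpha\|_2\le C\alpha^3$.

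Each partial product of the functions $\psi_{y_{j-1},y_j}/\alpha_j$ is some $\chi_{\nu'}$ with $0\le\nu'\le\nu$. Its distance from the splines is at most $C\nu/K\le Cq^{-1/2}$. Adding the errors of the $2J+1$ steps gives

$$\|g_{2J+1}+\alpha_*\chi_\nu\|_2\le C\alpha_*Jq^{-1/2}.$$

Finally, $(g_j-g_j^\circ)_{j\le2J}$ solves the short system with right side $-T_{2J+1}^*g_{2J+1}$ at its last node and zero elsewhere. Its norm is therefore at most $C\alpha\alpha_*$. Since $\|\Gamma(u)\|\le2$, (20) follows. $\square$

**Proof of Theorem 2.** By (A5), $\log q\ge(1-3a)\log p$ and $\log p\le\log L\le\sqrt{a/t}\,\log n$. The choice of $J$ gives, for small $a$,

$$\log\frac D{\alpha_*}\le\frac{t\log^2L}{4\log q}+C_t\log L\le\Big\{\frac{(1-\epsilon)^2}{4(1-3a)}+C_t\sqrt a\Big\}\log n\le\frac{1-\epsilon}4\log n.\tag{22}$$

For $\theta\in\{-1,1\}^D$ define

$$\mu_\theta=\mu_0+v_\theta,\qquad v_\theta=\frac1{8\sqrt n}\sum_x\theta_x\phi_x.$$

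This is a model of the form (1). Its coefficients and their first $r+1$ derivatives are bounded by $C(1+n^{-1/2}L^{r+2})\le C$ when $a$ is small. By (22), $D\le n^{1/4}$, so $v_\theta\to0$ uniformly and (A2) holds. Condition (A1) follows from $\|Z_{\hat\pi}-Z_\pi\|\le|\hat\pi^{-1}-2|\,\|Y\|$. Together with Lemma 1, this proves (i).

For (ii), let $\theta$ be uniformly distributed and independent of the design. It suffices to show that the event in (9) has joint probability tending to one. We identify functions with their vectors of sample values.

Let $\Phi$ be the $n\times D$ matrix with columns $\phi_x$. Since $E\|\Phi^T\Phi/n-I\|_F^2\le CD^2/n\to0$, we may restrict to designs for which $\Phi^T\Phi/n$ has eigenvalues in $[1/2,2]$ and $\hat G$ has eigenvalues in $[c,C]$. The expectations below include the indicator of this event.

*The oracle has small loss.* By (17) and (22),

$$\lambda_n:=\frac{D}{4\sqrt n\,\alpha_*\bar\rho}\le1.$$

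For each $(k,x)$, give weight $\lambda_nw_k/(2D)$ to the short model $(k,\theta_x,x)$ and the same weight to the long model $(k,-\theta_x,x)$. Give weight $1-\lambda_n$ to the model consisting of both blocks, which fits $\mu_0$ exactly. Weights of repeated subsets are added. This defines $\omega_\theta\in\mathcal H_n$.

Average (19) with these weights. For each $x$ and each of the two model types, the sum over $k$ of the second and third terms, weighted by $w_k$, has norm at most $2n^{-1/2}$ by (17). The last terms add up to

$$\frac{\lambda_n}{2D}\sum_x\theta_x\sum_kw_k\rho_k(H^\circ_{k,x}-H_{k,x}).$$

By (20) this equals $v_\theta+(8\sqrt n)^{-1}\sum_x\theta_x\phi_x'$, where the $\phi_x'$ do not depend on $\theta$ and $\|\phi_x'\|_2\le CJq^{-1/2}$. Since the signs are independent,

$$\sum_m\omega_{\theta,m}\Pi_m\mu_0=\mu_\theta+b_\theta,\qquad nE\|b_\theta\|_2^2\le C(1+DJ^2/q)\le CL.$$

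The sample bias is therefore

$$P(\omega_\theta)\mu_\theta-\mu_\theta=b_\theta+\sum_m\omega_{\theta,m}P_m(\mu_0-\Pi_m\mu_0)+P(\omega_\theta)v_\theta.\tag{23}$$

For the second term, $O_mW^T(\mu_0-\Pi_m\mu_0)$ is a sum of independent centered vectors. By (10),

$$E\|P_m(\mu_0-\Pi_m\mu_0)\|^2\le CpL\|\mu_0-\Pi_m\mu_0\|_2^2\le CpL\rho_k^2$$

for each model with index $k$. Convexity and (17) bound the expected squared norm of this term by $CpLn^{-1/2}\le CL$.

For the third term, let $\bar\omega$ assign the above weights to both signs of every model. It does not depend on $\theta$, dominates $\omega_\theta$ coordinatewise, and has total mass at most $2$. Every model used has $O(\log n)$ covariates. Averaging over $\theta$ with the design fixed gives

$$E\|P(\omega_\theta)v_\theta\|^2\le\sum_m\bar\omega_m\frac{\operatorname{tr}(P_m\Phi\Phi^T)}{64n}\le CL\log n.$$

The variance part of (6) is also at most $CL\log n$. Hence $ER(\omega_\theta)\le CL\log n$. By Markov's inequality and (A1),

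$$\max\Big\{\xi_n,\ \inf_\omega\mathcal L_{\hat\pi}(\omega)\Big\}=O_p(L\log n).\tag{24}$$

*Every estimator has large loss.* Given $\check\mu$, let $\hat\theta$ minimize $\|\check\mu-\mu_{\hat\theta}\|$, and let $d_H$ be the Hamming distance between $\hat\theta$ and $\theta$. Then

$$\|\check\mu-\mu_\theta\|^2\ge\tfrac14\|\mu_{\hat\theta}-\mu_\theta\|^2\ge d_H/128.$$

Condition on the design and on the $\delta_i$. Under $N(\mu_0,I)$, the likelihood ratio of $N(\mu_\theta,I)$ has second moment $\exp\|v_\theta\|^2\le e^{D/32}$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Apply the Cauchy–Schwarz inequality under the product of $N(\mu_0,I)$ and the uniform law of $\theta$ to obtain

$$P(d_H\le D/4)\le(e^{D/32}e^{-D/8})^{1/2}\to0.$$

So, with probability tending to one,

$$\|\check\mu-\mu_\theta\|^2\ge D/512\ge cL\sqrt p/\log n.$$

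For $a<1/18$, (A5) gives $p^{1/6}/\log^3n\to\infty$. Comparing with (24) proves (9). $\square$

## 6. Conclusions

For equally spaced knots and under (A1)–(A5), the oracle risk needed for optimal all-subset averaging is $\exp\sqrt{\log n\log p/t}$, to first order in the exponent. The jackknife weights of [7] reach this limit, and no estimator can lower it. Both bounds come from the same count. A product of $J$ varying correlations can generate about $p^{2J}$ directions at amplitude about $p^{-tJ^2}$, and these directions matter when that amplitude exceeds $n^{-1/4}$.

The results have limits. Theorem 1 uses design conditions that [7] does not impose. Theorem 2 is a worst-case statement: its design depends on $n$, and its bounded condition number depends on $\epsilon$. For $L\asymp n^{1/5}$ we have shown that a positive power of $n$ covariates is allowed, but we have not found the exact power. That exponent, unequally spaced knots, and the computation of the weights for large $p$ remain open here.
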